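# On Minimizing Convex Polynomials with a Number of Gradient Evaluations Nearly Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conjugate directions minimize a convex quadratic of $n$ variables in $n$ steps, however ill-conditioned it is. An approximate counterpart is proved for convex polynomials of every degree $d$. A deterministic algorithm, working in exact arithmetic, either finds that the function is unbounded below or reduces the initial optimality gap by a factor $\varepsilon$. It uses $O(nd^5\log^2(nd)+n\log(1/\varepsilon))$ evaluations of the function and its gradient, whatever the coefficients.

The result extends to a closed convex feasible set accessed by ratio tests. Then $1/\varepsilon$ is replaced by $\alpha/\varepsilon$, where $\alpha$ is a known bound on the asymmetry of the set about an interior starting point. For deterministic algorithms, $n-1$ evaluations are necessary even on quadratics. In the constrained problem, order $n\log(\alpha/\varepsilon)$ are necessary when $n\ge2$, $\alpha\ge5$, and $\varepsilon\le1/8$.

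## 1. INTRODUCTION

### General

Let $f$ be a polynomial of degree at most $d$ that is convex on $\mathbb R^n$, where $d\ge2$ is even. Let $C$ be a closed convex set with $x_0$ in its interior, and let $\alpha\ge1$ satisfy

$$x_0-(x-x_0)/\alpha\in C\qquad\text{for all }x\in C. \tag{1}$$

The unconstrained case is $C=\mathbb R^n$, $\alpha=1$. Write $f^*=\inf_C f$. Given $n,d,\alpha,x_0$, and $0<\varepsilon<1$, the problem is to find $x\in C$ with

$$f(x)-f^*\le\varepsilon\,[f(x_0)-f^*]. \tag{2}$$

An *evaluation* is either the value and gradient of $f$ at a point of $\mathbb R^n$ or a *ratio test*. A ratio test tells where a given ray from $x_0$ leaves $C$ and supplies a supporting hyperplane there. Arithmetic is exact.

For an unconstrained quadratic, Pearson [1] derived a family of algorithms that terminate in $n$ steps. He then tested them on quartics and on the ill-conditioned penalty functions of the Sequential Unconstrained Minimization Technique (SUMT) [2]. This raises the question of whether any of the finite, condition-free guarantee survives beyond quadratics. He singled out one device that applies to every function, which is to keep each step orthogonal to all earlier gradient changes (see also Zoutendijk [3]).

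Published results for nonquadratic functions give different guarantees.

- Rates for reset methods [4] are asymptotic. Recent affine-invariant bounds for BFGS [5] involve the error of the initial matrix.
- Cutting plane methods [6, 7] need a region known to contain a minimizer, and their count grows with its size.
- Slot, Steurer, and Wiedmer [8] found such a region for rational convex polynomials on polyhedra, which gave the first polynomial-time algorithm. The resulting count depends on the encoding length of the coefficients.
- Methods for convex quartics [9, 10] use special structure or a quartic condition number.
- Interpolating $f$ avoids conditioning but takes at least of order $n^{d-1}$ evaluations for fixed $d$.

It is shown here (Theorem 3) that, unless $f$ is found to be unbounded below on $C$, Eq 2 can be achieved with

$$O\big(nd^5\log^2(nd)+n\log(\alpha/\varepsilon)\big) \tag{3}$$

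evaluations. The implied constant is absolute. No condition number, radius, Lipschitz constant, or estimate of $f^*$ is used.

Sec 2 associates with each level $t>0$ a convex body describing the variation of $f$ at that level. In Sec 3 one cycle of Pearson's projected gradient update approximates this body. The main difficulty is to find the level that matches the gap $f(x_0)-f^*$, since bisection over levels would depend on the coefficients. Sec 4 does this in $O(d^4\log^2 2n)$ cycles. Sec 5 completes the algorithm with cutting planes, and Sec 6 gives lower bounds.

Several ingredients are known. The triangular construction of Sec 3 is the polar form of one used by Betke and Henk [11], and is related to the barycentric spanners of Awerbuch and Kleinberg [12]. Estimates like Lemma 2 occur in the theory of convex surfaces of finite type [13]. Searching a list of candidate breakpoints is the idea of Megiddo's parametric search [14]. The number $1/\alpha$ is a lower bound on the symmetry function studied by Belloni and Freund [15]. The new work is chiefly in Sec 4.

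### Notation

After translation, $x_0=0$ and $f(0)=0$. A prime denotes transposition, and logarithms are natural unless a base is shown.

- $g=\nabla f(0)$ is the initial gradient, and $\Gamma=-f^*$ is the initial gap.
- $T_k$ is the homogeneous part of $f$ of degree $k$.
- $\gamma_C(h)=\inf\{\lambda>0:h\in\lambda C\}$. A ratio test returns $\gamma_C(h)$ and a subgradient of $\gamma_C$ at $h$.
- $\gamma(h)=\max\{\gamma_C(h),\gamma_C(-h)\}$ is a seminorm. By Eq 1, $\gamma\le\alpha$ on $C$.
- $\beta=11^d$ and $q=d/2+1$.
- $\sigma_1>\dots>\sigma_q$ are the numbers $1/2,1/4,\dots,1/d,0$. Consecutive ones differ by at least $2/d^2$.
- $t=e^u$ is a level. Both $t$ and $u$ are used to name it.

## 2. PROPERTIES OF CONVEX POLYNOMIALS

Define

$$E(h)=\tfrac12[f(h)+f(-h)]=T_2(h)+T_4(h)+\dots+T_d(h),$$

$$B_t=\{h:E(h)\le t,\ \gamma(h)\le1\}\subset C.$$

The function $E$ is convex and even, with $E(0)=0$. Hence $0\le E(\theta h)\le\theta E(h)$ for $0\le\theta\le1$.

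A direction $p\ne0$ is *flat* if $E$ vanishes along it and $\gamma(p)=0$. Flat directions are removed in Corollary 1.1 and are otherwise assumed absent. Then $B_t$ is the unit ball of a norm $\|\cdot\|_t$.

**Lemma 1.** If a polynomial of degree at most $d$ has absolute value at most 1 on $[0,1]$, the absolute values of its coefficients sum to at most $\beta$.

Proof: Interpolate at the points $j/d$. The Lagrange polynomial $\prod_{i\ne j}(d\tau-i)/(j-i)$ has absolute coefficient sum at most $(2d)^d/[j!(d-j)!]$. Summing over $j$ gives $(4d)^d/d!\le(4e)^d<\beta$. ∎

**Lemma 2.** For $h\ne0$ let

$$\psi_h(u)=\min\Big\{-\log\gamma(h),\ \min_{k=2,4,\dots,d}\frac{u-\log|T_k(h)|}{k}\Big\},$$

omitting infinite terms. Then $\psi_h$ is concave and piecewise linear with slopes among $\sigma_1,\dots,\sigma_q$, and

$$\big|\log\|h\|_t+\psi_h(\log t)\big|\le\log\beta.$$

Proof: The first statement follows from the formula. If $E$ vanishes along $h$, the second is immediate. Otherwise define $\tau_0>0$ by $\max_k|T_k(\tau_0h)|=t$, the maximum being over even $k$. Then $E(\tau_0h)\le dt/2$. Since $E$ increases along the ray, Lemma 1 gives $E(\tau_0h)\ge t/\beta$. By convexity the positive root $\tau$ of $E(\tau h)=t$ lies in $[2\tau_0/d,\ \beta\tau_0]$. Finally, $1/\|h\|_t=\min\{\tau,1/\gamma(h)\}$. ∎

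**Lemma 3.** Let $M(t)=\max_{B_t}g'h$ and $\Gamma_t=-\min_{B_t}f$.

(a) $\min\{\Gamma/\alpha,\ t/\beta\}\le\Gamma_t\le M(t)\le\Gamma+2t$, even if $\Gamma=\infty$.

(b) $f\le2t+\Gamma_t$ on $B_t$.

(c) If $t\ge\beta\Gamma$, every $h\in C$ with $f(h)\le0$ lies in $\alpha B_t$.

Proof: If $-\Gamma_0\le f\le0$ on the segment $[0,h]$, Lemma 1 gives $E(h)\le\beta\Gamma_0$. Taking $\Gamma_0=\Gamma$ and using $\gamma(h)\le\alpha$ proves (c).

Given a point of $C$ where $f<0$, let $h$ minimize $f$ on the segment joining it to 0. Put $\Gamma_0=-f(h)$ and $\theta=\min\{1/\alpha,\ t/(\beta\Gamma_0)\}$. Then $\theta h\in B_t$ and $f(\theta h)\le-\theta\Gamma_0$. Letting $\Gamma_0$ approach $\Gamma$ proves the first inequality in (a). The second follows from $f(h)\ge g'h$ and the symmetry of $B_t$.

For $h\in B_t$, $f(h)\le2t-f(-h)$. This proves (b). It also gives $-\Gamma\le f(h)\le2t+g'h$, which proves the last inequality in (a). ∎

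## 3. THE PROJECTED GRADIENT CYCLE

The matrix update below is that of Algorithm 1 in [1]. Here all steps start from $x_0$, and they end near a prescribed level instead of at a minimum along the line.

### Theorem 1

Fix $t>0$ and put $H_0=I$. For $i=0,\dots,n-1$ proceed as follows.

(a) Let $p_i$ be a nonzero column of $H_i$. Find $\tau$ with $E(\tau p_i/2)\le t\le E(\tau p_i)$, taking $\tau=\infty$ if $E$ vanishes along $p_i$.

(b) If $\tau\gamma(p_i)\le1$, put $s_i=\tau p_i$ and $y_i=\nabla f(s_i)-\nabla f(-s_i)$. Otherwise put $s_i=p_i/\gamma(p_i)$ and let $y_i$ be a subgradient of $\gamma$ at $s_i$.

(c) Rescale $y_i$ so that $y_i's_i=1$, and put

$$H_{i+1}=H_i-(H_iy_i)(H_iy_i)'/(y_i'H_iy_i).$$

This *cycle* takes at most $(d+4)n$ evaluations. With $Y=[y_0,\dots,y_{n-1}]$,

$$\|Y'h\|_\infty\le\|h\|_t\le2\cdot3^{n-1}\|Y'h\|_1. \tag{4}$$

The parallelepiped $Q_t=\{h:\|Y'h\|_\infty\le1\}$ contains $B_t$, and

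$$\operatorname{vol}Q_t\le(2n)^n\operatorname{vol}B_t. \tag{5}$$

Proof: The values of $f$ at $\pm p_i,\pm2p_i,\dots,\pm(d/2)p_i$ determine $E$ along $p_i$. By the proof of Lemma 2, $\tau$ is then found in $O(d)$ doublings without further evaluations. Two ratio tests and two gradients complete the step.

In both cases of (b), $s_i/2\in B_t$. Before rescaling, $y_i's_i>0$ and $y_i'h\le y_i's_i$ on $B_t$. In the first case this holds because $y_i=2\nabla E(s_i)$ and $E(s_i)\ge t$. In the second it holds because $\gamma(s_i)=1$. After rescaling, symmetry gives $|y_i'h|\le\|h\|_t$, which is the left side of Eq 4.

By induction, $H_i$ is the orthogonal projection onto the complement of $y_0,\dots,y_{i-1}$. The update is defined because $(H_iy_i)'s_i=1$. With $S=[s_0,\dots,s_{n-1}]$, the matrix $Y'S$ is therefore unit lower triangular, with entries at most 2 in absolute value. By forward substitution its inverse has absolute column sums at most $3^{n-1}$. Hence

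$$\|h\|_t\le2\|S^{-1}h\|_1=2\|(Y'S)^{-1}Y'h\|_1\le2\cdot3^{n-1}\|Y'h\|_1.$$

Since $\det Y'S=1$, the volume of $Q_t$ is $2^n|\det S|$. The convex hull of the points $\pm s_i/2$ lies in $B_t$ and has volume $|\det S|/n!$. This proves Eq 5. ∎

**Corollary 1.1.** One preliminary cycle either finds a line in $C$ along which $f$ is unbounded below, or reduces the problem to a subspace with no flat directions.

Proof: Run the cycle with $t=1$. If $p_i$ is flat, its line lies in $C$. Since $f(\pm\tau p_i)\ge\pm\tau g'p_i$ and the two values sum to zero, $f(\tau p_i)=\tau g'p_i$. If $g'p_i\ne0$, stop. Otherwise, by convexity, $f$ and $C$ are invariant under translation along $p_i$. Put $s_i=p_i$ and $y_i=p_i/(p_i'p_i)$, and continue.

The matrix $Y'S$ is still unit triangular, so the problem may be restricted to the span of the nonflat steps. The corresponding $y_i$ are independent on that span and satisfy $|y_i'h|\le1$ on $B_1$. The span thus contains no flat direction. ∎

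Assume this reduction has been made. If $g=0$, then $x_0$ is optimal, so assume $g\ne0$. Then $\Gamma>0$.

For every real $u$ fix one outcome $Y$ of the cycle at level $e^u$, using the computed one if that level is visited. Define

$$|h|_u=\|Y'h\|_2,\qquad \rho(u)=\log\max\{g'h:|h|_u\le1\}-u,\qquad\eta_0=2n+3d.$$

Eq 4 gives $\big|\log|h|_u-\log\|h\|_t\big|\le2n$. With Lemma 2,

$$\big|\log|h|_u+\psi_h(u)\big|\le\eta_0,\qquad\big|\rho(u)-\log[M(t)/t]\big|\le\eta_0. \tag{6}$$

Since the slopes of $\psi_h$ are at most $1/2$,

$$\rho(v)\le\rho(u)-(v-u)/2+2\eta_0\qquad\text{for }v\ge u. \tag{7}$$

## 4. ESTIMATION OF THE SCALE

By Lemma 3 the gap can be estimated from a level at which $\rho$ is near zero. Call $I=[a,b]$ a *bracket* if cycles have been run at $a$ and $b$ and $\rho(a)\ge0>\rho(b)$. By Eq 7, the levels $\pm(2|\rho(0)|+4\eta_0+1)$ form a bracket. Its length is not bounded in terms of $n$ and $d$.

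The plan is to shrink the bracket until $\rho$ is nearly affine on it, and then to interpolate. The bracket may remain arbitrarily long. Any list of at most $n$ numbers can be excluded from the interior of a bracket in $\lceil\log_2(n+1)\rceil$ cycles: repeatedly test the median of those still inside, and replace the appropriate endpoint.

### Definition

Let $X$ be a space of dimension at most $n$ carrying Euclidean norms $|\cdot|_u$, $u\in I$. A subspace has *type $[j,k]$ with error $\eta$* on $I$ if, for each of its vectors $x\ne0$, there is a concave piecewise linear function $\psi$ with slopes among $\sigma_j,\dots,\sigma_k$ such that

$$\big|\log|x|_u+\psi(u)\big|\le\eta\qquad\text{for all }u\in I.$$

Such a $\psi$ is a *profile* of $x$. A subspace of type $[j,j]$ is *pure*.

Types persist when the bracket shrinks or the error increases. By Eq 6, every subspace of $\mathbb R^n$ has type $[1,q]$ with error $\eta_0$. The spaces $X$ below are quotients of subspaces of $\mathbb R^n$, so their norms at level $u$ are computable from the cycle at $u$. Throughout, $\eta\ge\eta_0$ and $\omega=3d^2\eta$.

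### Splitting a Subspace

**Lemma 4.** Let $j<k$. Let $W$ have type $[j,k]$, and let its subspaces $P$ and $N$ have types $[j,k-1]$ and $[j+1,k]$, all with error $\eta$ on $I$. Let $\psi$ be a profile of $x\in W$.

(a) If $\psi$ has slope $\sigma_k$ on $[b-\omega,b]\subset I$, then $|x-w|_b\ge e^{-\omega}|x|_b$ for all $w\in P$.

(b) If $\psi$ has slope $\sigma_j$ on $[a,a+\omega]\subset I$, then $|x-w|_a\ge e^{-\omega}|x|_a$ for all $w\in N$.

Proof: For (a), suppose $|x|_b=1$ and $|x-w|_b<e^{-\omega}$, so that $|w|_b\ge1/2$. At $v=b-\omega$ the profiles give

$$|x-w|_v\le e^{2\eta},\qquad|x|_v\le e^{\sigma_k\omega+2\eta},\qquad|w|_v\ge\tfrac12e^{\sigma_{k-1}\omega-2\eta}.$$

The triangle inequality then requires $e^{(\sigma_{k-1}-\sigma_k)\omega}\le4e^{4\eta}$. This is false, since the exponent on the left is at least $6\eta$.

For (b), suppose $|x|_a=1$ and $|x-w|_a<e^{-\omega}$. At $v=a+\omega$,

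$$|x-w|_v\le e^{2\eta-\omega},\qquad|x|_v\le e^{-\sigma_j\omega+2\eta},\qquad|w|_v\ge\tfrac12e^{-\sigma_{j+1}\omega-2\eta},$$

and the same contradiction follows. ∎

**Lemma 5.** In the setting of Lemma 4, suppose $N\subset P$ and $I$ is a bracket. With $\lceil\log_2(n+1)\rceil$ cycles one can find a bracket $\hat I\subset I$ and subspaces $\hat P\supset P$ and $\hat N\supset N$ of $W$ such that

$$\dim\hat P+\dim\hat N=\dim W+\dim N. \tag{8}$$

On $\hat I$ they have types $[j,k-1]$ and $[j+1,k]$, respectively, with error $4d^2\eta$.

Proof: On $W/N$ define

$$\mu_a(x)=\min_{w\in N}|x-w|_a,\qquad\mu_b(x)=\min_{w\in P}|x-w|_b.$$

The first is a Euclidean norm, and the second is a Euclidean seminorm with kernel $P/N$. By App A there are a basis $e_i$ of $W/N$ and numbers $\lambda_i\in(-\infty,\infty]$ such that, for $x=\sum\xi_ie_i$,

$$\mu_b(x)^2=\sum e^{-2\lambda_i}\xi_i^2,\qquad e^{-\eta}\|\xi\|_2\le\mu_a(x)\le e^\eta\|\xi\|_2.$$

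Let $\ell(v)=\sigma_j(v-a)+\sigma_k(b-v)$, an increasing affine function, and define $v_i$ by $\ell(v_i)=\lambda_i$. Shrink the bracket to $\hat I=[\hat a,\hat b]$ with no $v_i$ in its interior.

Let $\hat P/N$ be spanned by the $e_i$ with $v_i\ge\hat b$. Let $\hat N/N$ be spanned by the others, which have $v_i\le\hat a$. Eq 8 holds. Also $\hat P\supset P$, since the kernel of $\mu_b$ corresponds to $\lambda_i=\infty$.

Vectors of $P$ and $N$ already have suitable profiles. Let $x\in\hat P\setminus P$. Then

$$\mu_b(x)\le e^{\eta-\ell(\hat b)}|x|_a. \tag{9}$$

Let $\psi$ be a profile of $x$ in $W$. Let $[v,b]$ be the interval on which it has slope $\sigma_k$, with $v=b$ if there is none. If $v\ge\hat b$, then $\psi$ serves on $\hat I$. Otherwise it will be shown that

$$(\sigma_{k-1}-\sigma_k)(\hat b-v)\le\omega+3\eta. \tag{10}$$

This is clear if $b-v<\omega$. If not, Lemma 4(a) and Eq 9 give

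$$\ell(\hat b)-\eta-\omega\le\log(|x|_a/|x|_b)\le\psi(b)-\psi(a)+2\eta\le\ell(v)+2\eta.$$

Since $\ell$ has slope $\sigma_j-\sigma_k\ge\sigma_{k-1}-\sigma_k$, Eq 10 follows.

Now change the slope of $\psi$ on $[v,\hat b]$ to $\sigma_{k-1}$, keeping $\psi(v)$ fixed. The result is concave and has the required slopes on $\hat I$. Its error is at most $\omega+4\eta\le4d^2\eta$.

Similarly, let $x\in\hat N\setminus N$, so that $|x|_b\ge e^{-\eta-\ell(\hat a)}\mu_a(x)$. Let $[a,v]$ be the interval on which its profile has slope $\sigma_j$, and suppose $v>\hat a$. If $v-a\ge\omega$, Lemma 4(b) gives

$$\ell(v)-2\eta\le\log(|x|_a/|x|_b)\le\ell(\hat a)+\eta+\omega.$$

Whether or not $v-a\ge\omega$, it follows that $(\sigma_j-\sigma_{j+1})(v-\hat a)\le\omega+3\eta$. Change the slope on $[\hat a,v]$ to $\sigma_{j+1}$, keeping the value at $v$ fixed. ∎

An application of Lemma 5 will be called a *split*.

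### Finding a Large Pure Subspace

When only two slopes occur, one split decomposes the space into pure subspaces. With $q$ slopes, repeatedly keeping the larger part guarantees only a fraction $2^{1-q}$ of the dimension. The next lemma avoids this loss by enlarging a chain of subspaces.

**Lemma 6.** Let $X$ have dimension $\bar n\ge1$ and type $[1,q]$ with error $\eta$ on a bracket. At most $2q^3$ splits produce a subspace of dimension at least $\bar n/(2q)$ that is pure on the resulting bracket, with error $(4d^2)^{2q^3}\eta$.

Proof: Maintain an index $j$ and a chain $F_j\subset\dots\subset F_q$ in which $F_k$ has type $[j,k]$. Initially $j=1$, $F_q=X$, and the other members are zero. If $\dim F_j\ge\bar n/(2q)$, stop, since $F_j$ is pure.

Otherwise make a *sweep*. Put $G_j=0$. For $k=j+1,\dots,q$, apply Lemma 5 with

$$W=F_k,\qquad P=F_{k-1},\qquad N=G_{k-1},$$

and call the results $\hat F_{k-1}=\hat P$ and $G_k=\hat N$. The hypothesis $N\subset P$ holds because the preceding split placed $G_{k-1}$ in $F_{k-1}$. Put $\hat F_q=F_q$.

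The $\hat F_k$ form a chain, since $F_{k-1}\subset\hat F_{k-1}\subset F_k$, and $\hat F_k$ has type $[j,k]$. The $G_k$ with $k>j$ form a chain in which $G_k$ has type $[j+1,k]$. Let $\delta=\sum_k(\dim\hat F_k-\dim F_k)$. Eq 8 reads

$$\dim G_k-\dim G_{k-1}=\dim F_k-\dim\hat F_{k-1}.$$

Summation gives

$$\dim G_q=\dim F_q-\dim F_j-\delta, \tag{11}$$

$$\dim G_q-\dim G_k\le\dim F_q-\dim F_k\qquad(k>j). \tag{12}$$

If $\delta>\bar n/(2q)$, continue with the chain $\hat F$. Otherwise continue with the chain $G$ and increase $j$ by one.

In the second case, Eq 11 shows that the top member loses at most $\bar n/q$ dimensions. If $j$ reaches $q$, then $\dim F_q\ge\bar n/q$ and the process stops. The second case thus occurs at most $q-1$ times.

The nonnegative quantity

$$\Phi=\sum_{k=j}^q(\dim F_q-\dim F_k)$$

is initially $(q-1)\bar n$. It falls by $\delta$ in the first case, and by Eq 12 it does not rise in the second. The first case therefore occurs at most $2q(q-1)$ times. There are at most $2q^2$ sweeps, each of fewer than $q$ splits. Each split multiplies the common error bound by $4d^2$. ∎

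### Removing a Pure Subspace

Passing to a quotient need not preserve the concavity of profiles. It does so, up to a larger error, when the subspace removed is pure.

**Lemma 7.** Let $X$ have type $[1,q]$ and let $W\subset X$ be pure, both with error $\eta$ on $I$. With the quotient norms, $X/W$ has type $[1,q]$ with error $12\eta$ on $I$.

Proof: Let $\sigma$ be the slope belonging to $W$. Put $\nu_u(x)=e^{\sigma u}|x|_u$ and $K=e^{2\eta}$. For $u,v\in I$, $w\in W$, and $x\in X$, purity and concavity give

$$\nu_u(w)\le K\nu_v(w),\qquad\nu_{(u+v)/2}(x)\le K\sqrt{\nu_u(x)\nu_v(x)}. \tag{13}$$

Fix a nonzero coset. Let $A_0$ be the infimum of $\nu_u(z)$ over its members $z$ and all $u\in I$. This is positive, since $I$ and the slopes are bounded. Choose a member $x$ and a level $v$ with $\nu_v(x)\le2A_0$. It will be shown that this one $x$ is nearly shortest in the coset at every level.

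Take any member $z$ and any $u\in I$. Put $A=\nu_u(z)\ge A_0$ and $\Omega=\nu_{(u+v)/2}(x-z)$. The first inequality of Eq 13 gives

$$\nu_u(x)\le A+K\Omega,\qquad\nu_v(z)\le2A+K\Omega.$$

Applying the second to $x$ and to $z$,

$$\Omega\le K\sqrt{2A(A+K\Omega)}+K\sqrt{A(2A+K\Omega)}\le2K\sqrt{2A(A+K\Omega)}.$$

Thus $\Omega^2\le8K^2A^2+8K^3A\Omega$, which implies $\Omega\le9K^3A$. Hence $|x|_u\le10K^4|z|_u$.

The quotient norm of the coset therefore lies between $|x|_u/(10K^4)$ and $|x|_u$ throughout $I$. A profile of $x$ serves for the coset with error $9\eta+\log10\le12\eta$. ∎

### Theorem 2

With $O(d^4\log^2 2n)$ cycles one can find $u_1<u_2$ such that

$$e^{u_1}\le\Gamma\le\alpha e^{u_2}/\beta,\qquad\log(u_2-u_1)=O(d^4\log d\,\log2n).$$

In particular, $\Gamma$ is finite.

Proof: Start with $X=\mathbb R^n$ and the initial bracket. Find a pure subspace by Lemma 6, pass to the quotient by Lemma 7, and repeat. Each phase removes at least a fraction $1/(2q)$ of the dimension, so the space is exhausted in at most $2q\log n+1$ phases. Then do the same for the hyperplane $g^\perp$, starting from the current bracket with error $\eta_0$.

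This takes $O(q^4\log2n)$ splits, and hence the stated number of cycles. All errors are at most

$$\eta_1=\eta_0\big[12(4d^2)^{2q^3}\big]^{2q\log n+1}.$$

For a space $X$ with a fixed basis, let $V_X(u)$ be $-\tfrac12\log\det$ of the Gram matrix of $|\cdot|_u$. In a basis adapted to a subspace $W$, the Schur complement formula gives

$$V_X=V_W+V_{X/W}. \tag{14}$$

A change of basis adds only a constant. If $W$ is pure with slope $\sigma$, then on the final bracket $[a,b]$,

$$|V_W(u)-V_W(a)-\sigma(u-a)\dim W|\le2\eta_1\dim W.$$

Summing over the phases shows that $V_{\mathbb R^n}$ and $V_{g^\perp}$ are each within $2n\eta_1$ of an affine function on $[a,b]$.

In $\mathbb R^n/g^\perp$, the coset $\{h:g'h=1\}$ has norm $1/\max\{g'h:|h|_u\le1\}$. Eq 14 therefore gives

$$\rho(u)=V_{\mathbb R^n}(u)-V_{g^\perp}(u)-u+\text{constant}.$$

So $\rho$ is within $D=4n\eta_1$ of an affine function on $[a,b]$, and hence within $2D$ of its chord. At the zero $\bar u$ of the chord, $|\rho(\bar u)|\le2D$.

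Put $u_1=\bar u-4D-8\eta_0$ and $u_2=\bar u+4D+8\eta_0$. By Eq 7, $\rho(u_1)\ge2\eta_0$ and $\rho(u_2)\le-2\eta_0$. By Eq 6, $M(t)\ge3t$ at $t=e^{u_1}$, and $M(t)<t/\beta$ at $t=e^{u_2}$. Lemma 3(a) gives the two bounds on $\Gamma$. The bound on $u_2-u_1$ follows from the formula for $\eta_1$. ∎

## 5. THE MINIMIZATION ALGORITHM

Eq 4 approximates $B_t$ only within a factor exponential in $n$. Eq 5, however, loses only a factor $2n$ per dimension, and volume is what matters to the center of gravity method of Levin and Newman (see [7]).

**Lemma 8.** Let $\kappa\ge1$ and $0<\delta<1$. A cycle at level $t$ and $O(n\log(2n\kappa/\delta))$ further evaluations produce $x\in C$ such that

$$f(x)\le(1-\delta)f(z)+\delta(2t+\Gamma_t)\qquad\text{for every }z\in C\cap\kappa B_t.$$

Proof: Start with the polytope $\kappa Q_t$, and repeatedly cut through its centroid. Use a subgradient of $\gamma_C$ if the centroid is outside $C$, and $\nabla f$ otherwise. A zero gradient at a feasible centroid ends the search at a minimizer. Return the best feasible centroid.

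By Grünbaum's theorem [16], a cut through the centroid of a convex body retains at most a fraction $1-1/e$ of its volume. The set $Z=(1-\delta)z+\delta B_t$ lies in $C\cap\kappa Q_t$. By Eq 5 it occupies at least a fraction $[\delta/(2n\kappa)]^n$ of $\kappa Q_t$.

After the stated number of cuts, some point of $Z$ has therefore been removed. Only a gradient cut can remove it, and the centroid of that cut is feasible and has a smaller value of $f$. Convexity and Lemma 3(b) bound $f$ on $Z$ as required. ∎

### Algorithm 1

(a) Run the preliminary cycle of Corollary 1.1. Stop if $f$ is unbounded below or the reduced gradient is zero.

(b) Compute $u_1,u_2$ by Theorem 2.

(c) While $u_2-u_1>1$, put $u=(u_1+u_2)/2$ and apply Lemma 8 with $t=e^u$, $\kappa=1$, and $\delta=1/(8\beta)$. If the resulting point has $-f(x)\ge t/(2\beta)$, replace $u_1$ by $u$. Otherwise replace $u_2$ by $u$.

(d) Apply Lemma 8 with $t=\alpha e^{u_2}$, $\kappa=\alpha$, and $\delta=\varepsilon/(14\alpha\beta)$, and return the result.

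### Theorem 3, Main Theorem

Let $f$ be a polynomial of degree at most $d$, convex on $\mathbb R^n$. Let $C$ be closed and convex, with $x_0$ in its interior, and let Eq 1 hold for a known $\alpha$. In exact arithmetic, Algorithm 1 either finds a line in $C$ along which $f$ is unbounded below or returns $x\in C$ satisfying Eq 2. It uses

$$O\big(nd^5\log^2(nd)+n\log(\alpha/\varepsilon)\big)$$

evaluations.

Proof: It will be shown that step (c) preserves

$$e^{u_1}/(2\beta)\le\Gamma\le\alpha e^{u_2}/\beta. \tag{15}$$

If $u_1$ is replaced, the left inequality holds because $\Gamma\ge-f(x)$. For the other case, take $z$ in Lemma 8 to minimize $f$ on $B_t$. This gives

$$-f(x)\ge(1-2\delta)\Gamma_t-2\delta t\ge\tfrac34\Gamma_t-t/(4\beta).$$

Thus $u_2$ is replaced only if $\Gamma_t<t/\beta$, and then $\Gamma<\alpha t/\beta$ by Lemma 3(a).

In step (d), Eq 15 and $u_2-u_1\le1$ give $\beta\Gamma\le t\le6\alpha\beta\Gamma$. By Lemma 3(c) the minimum over $C$ is attained at a point $z\in\alpha B_t$. Lemma 8 yields

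$$f(x)\le-(1-\delta)\Gamma+\delta(12\alpha\beta+1)\Gamma\le-\Gamma+\varepsilon\Gamma.$$

Steps (a) and (b) take $O(nd^5\log^22n)$ evaluations. Step (c) is repeated $O(d^4\log d\log2n)$ times, at $O(n(d+\log2n))$ evaluations each. Step (d) takes $O(n(d+\log(n\alpha/\varepsilon)))$. The sum is bounded by Eq 3. ∎

The number $\alpha$ can be bounded for the polynomial programs to which SUMT is applied. In the next statement, an evaluation gives the values and gradients of all problem functions at one point.

**Corollary 3.1.** Let $f$ be as in Theorem 3 and $C=\{x:c_i(x)\ge0,\ i=1,\dots,m\}$. Suppose the $c_i$ are polynomials of degree at most $d$, concave on $\mathbb R^n$, with $c_i(x_0)>0$. If $c_i\le\Lambda c_i(x_0)$ on $C$ for all $i$ and a known $\Lambda\ge1$, the conclusion of Theorem 3 holds with

$$O\big(nd^6\log^2(nd)+nd\log(\Lambda/\varepsilon)\big)$$

evaluations. If instead $x_0$ minimizes $f-r\sum\log c_i$ for a known $r>0$, the same count holds with $\Lambda=m+1$.

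Proof: For $h\in C$, the polynomial $c_i(\tau h)/c_i(0)$ lies in $[0,\Lambda]$ for $0\le\tau\le1$ and equals 1 at $\tau=0$. By Lemma 1 it is nonnegative at $\tau=-1/(\beta\Lambda)$. Thus $\alpha=\beta\Lambda$ satisfies Eq 1.

A ratio test takes $O(d)$ evaluations. Interpolate the $c_i$ along the ray and find the first point $s$ at which one vanishes. The subgradient is $\nabla c_i(s)/(\nabla c_i(s)'s)$. If there is no such point, both $\gamma_C$ and the subgradient are zero.

For the last statement, add the constraint $c_0=f(x_0)+r-f\ge0$, which does not change $f^*$. Stationarity gives $\sum_{i=0}^m\nabla c_i(x_0)/c_i(x_0)=0$. By concavity, $\sum_{i=0}^mc_i(x)/c_i(x_0)\le m+1$, and each term is nonnegative on the new feasible set. ∎

Centroids are expensive to compute. The rest of Algorithm 1 takes a number of arithmetic operations, comparisons, exponentials, and logarithms polynomial in $n$, $d$, and $\log(\alpha/\varepsilon)$, besides the evaluations. The whole algorithm has this property if Lemma 8 uses the ellipsoid method [7], started from $\{h:|h|_u\le\kappa\sqrt n\}$. The price is a factor $O(n)$ in the number of cuts.

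## 6. LOWER BOUNDS

### Theorem 4

Consider deterministic algorithms that achieve Eq 2 on every problem of the stated class.

(a) For unconstrained positive definite quadratics and any $\varepsilon<1$, at least $n-1$ evaluations are needed in the worst case.

(b) Let $n\ge2$, $\alpha\ge5$, and $\varepsilon\le1/2$. At least $(n-1)\log_{32}[\alpha/(20\varepsilon)]$ ratio tests are needed in the worst case, even if $f$ is a known linear function and $C$ is a polytope.

The proof is in App B. Both parts use resisting oracles in the manner of Nemirovski and Yudin [6]. Part (a) is classical, and part (b) adapts their nested cubes to ratio tests.

### Summary of Results

For fixed degree and accuracy, the unconstrained problem needs at least $n-1$ and at most $O(n\log^22n)$ evaluations. For the constrained problem with $n\ge2$, $\alpha\ge5$, and $\varepsilon\le1/8$, the worst-case count is of order $n\log(\alpha/\varepsilon)$, apart from the additive term $O(nd^5\log^2(nd))$.

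## 7. CONCLUSIONS

On convex polynomials, the number of evaluations needed for a given relative accuracy is nearly linear in the dimension, polynomial in the degree, and independent of the coefficients. Two facts account for this. Steps orthogonal to earlier gradient changes measure the function at any one level in a single cycle. A polynomial has few growth exponents, and this allows the right level to be found in few cycles.

The theorems concern exact arithmetic and the algorithm given here. They make no claim about rounding errors, or about the unmodified variable metric methods of [1]. The factor $d^5\log^2(nd)$ has not been shown to be necessary. Nor is the dependence on $\varepsilon$ claimed to be optimal without constraints.

## APPENDIXES

### Appendix A. PIVOTED FACTORIZATION LEMMA

Let $\mu_a$ be a Euclidean norm and $\mu_b$ a Euclidean seminorm on a space of dimension at most $n$. Let $A$ be the Gram matrix of $\mu_b$ in a basis orthonormal for $\mu_a$.

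Perform symmetric elimination, always pivoting on the largest remaining diagonal entry. After reordering the basis, $A=L\Delta L'$, where $\Delta$ is diagonal and nonnegative and $L$ is unit lower triangular. The entries of $L$ are at most 1 in absolute value, because each Schur complement is positive semidefinite. If a Schur complement vanishes, the remaining columns of $L$ are taken from the identity.

The absolute row and column sums of $L$ are at most $n$, and those of $L^{-1}$ are at most $2^{n-1}$. In the coordinates $\xi=L'x$, therefore,

$$\mu_b(x)^2=\sum\Delta_{ii}\xi_i^2,\qquad2^{-n}\|\xi\|_2\le\mu_a(x)\le2^n\|\xi\|_2.$$

Since $2^n\le e^{\eta_0}$, taking $\lambda_i=-\tfrac12\log\Delta_{ii}$ gives the form used in Lemma 5.

### Appendix B. PROOF OF THEOREM 4

In both parts the output is treated as one more query.

**Part (a).** Suppose there are at most $n-1$ queries. Fix $g\ne0$. Choose orthonormal vectors $e_1,e_2,\dots$ as the queries arrive, so that the $k$th query lies in the span of $e_1,\dots,e_k$. Let

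$$f(h)=g'h+\tfrac12\sum_{k=1}^n(l_k'h)^2.$$

For $k<n$, take $l_k=e_k+w_k$ with $w_k$ orthogonal to $e_1,\dots,e_k$, and take $l_n=\theta e_n$ with $\theta>0$. The answer to query $k$ depends only on $l_1,\dots,l_k$.

Put $r_0=g$, $a_k=e_k'r_{k-1}$, and $r_k=r_{k-1}-a_kl_k$. Then $r_k$ is orthogonal to $e_1,\dots,e_k$. For $k<n$, the vector $w_k$ can be chosen to keep $r_k\ne0$: take $w_k=0$ unless $r_{k-1}$ is parallel to $e_k$, and any admissible $w_k\ne0$ otherwise.

At the output, $f\ge-\tfrac12\sum_{k<n}a_k^2$, whereas

$$f^*=-\tfrac12\sum_{k<n}a_k^2-\|r_{n-1}\|_2^2/(2\theta^2).$$

Eq 2 fails when $\theta$ is small enough.

**Part (b).** Assume $\alpha>20\varepsilon$, since otherwise there is nothing to prove. Put $\mu=5/\alpha\le1$ and $R=\lceil\log_{32}[\alpha/(20\varepsilon)]\rceil$. Write points as $(x,z)\in\mathbb R^{n-1}\times\mathbb R$, and let $\|\cdot\|$ be the maximum norm.

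For sign vectors $\xi^0,\dots,\xi^{R-1}$, define $c^0=0$, $c^{r+1}=c^r-4^{-r}\xi^r$, $\theta_r=32^{-r}/2$, and

$$\phi_r(x)=\theta_r+8^{-r}\max\Big\{\|x-c^r\|-2\cdot4^{-r},\ \max_j\xi^r_j(x_j-c^r_j)\Big\},$$

$$\phi=\max\{0,\phi_0,\dots,\phi_{R-1}\}.$$

Since $\|c^R-c^{r+1}\|\le4^{-r}/3$, one has $\phi_r(c^R)\le\theta_r-\tfrac23\,32^{-r}<0$. Hence $\min\phi=0$.

Every affine piece of $\mu+\phi$ has the form $k+v'x$, with $|k|\le2$ and $\|v\|_1\le1$. Let $\gamma_C(x,z)$ be the maximum of $\|x\|-2z$ and all the linear forms $kz+v'x$. Then

$$\gamma_C(x,z)=\begin{cases}z[\mu+\phi(x/z)]&z>0,\\ \|x\|+2|z|&z\le0.\end{cases}$$

For $z>0$, $\gamma_C\ge\mu z$ and $\gamma_C\ge\|x\|-2z$. In all cases, therefore,

$$\gamma_C(-x,-z)\le\|x\|+2|z|\le(1+4/\mu)\gamma_C(x,z)\le\alpha\gamma_C(x,z).$$

Thus $C=\{\gamma_C\le1\}$ is a polytope satisfying Eq 1. Take $f=-z$, so that $f^*=-1/\mu$. An output satisfying Eq 2 must have $z>0$ and $\phi(x/z)\le2\varepsilon\mu$.

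Queries with $z\le0$ are answered from $\|x\|-2z$ and reveal nothing. Normalize the others to $z=1$ and divide them into rounds $r=0,1,\dots$ of $n-1$ queries. At a query $x$ in round $r$, choose among the unfixed coordinates the $j$ with the largest $|x_j-c^r_j|$. Fix $\xi^r_j$ so that $\xi^r_j(x_j-c^r_j)\ge0$. Answer with the largest affine piece determined so far.

That piece dominates the undetermined pieces of round $r$ at $x$, and its value before adding $\mu$ is at least

$$L_r(x)=\theta_r+8^{-r}\max\{0,\ \|x-c^r\|-2\cdot4^{-r}\}.$$

To compare it with later rounds, put $U_r(x)=\theta_r+8^{-r}\|x-c^r\|$. Then $\phi_r\le U_r$. Since $\theta_r-\theta_{r+1}\ge3\cdot8^{-r-1}4^{-r}$, the triangle inequality gives $U_{r+1}\le L_r\le U_r$. All later $\phi_{r+1},\phi_{r+2},\dots$ are thus at most $L_r$, and the answers are correct for every completion of the signs.

Each of the first $(n-1)R$ queries with $z>0$ has

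$$\phi(x/z)\ge\theta_{R-1}>10\varepsilon/\alpha=2\varepsilon\mu.$$

None of them is an acceptable output, so at least $(n-1)R$ ratio tests are needed. ∎

## REFERENCES

1. J. D. Pearson, "On Variable Metric Methods of Minimization," RAC-TP-302, Research Analysis Corporation, 1968.
2. A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.
3. G. Zoutendijk, *Methods of Feasible Directions*, Elsevier, Amsterdam, 1960.
4. G. P. McCormick and J. D. Pearson, "Variable Metric Methods and Unconstrained Optimization," in R. Fletcher (ed), *Optimization*, Academic Press, London, 1969.
5. Q. Jin and A. Mokhtari, "Affine-Invariant Global Non-Asymptotic Convergence Analysis of BFGS under Self-Concordance," arXiv:2507.00361, 2025.
6. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
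7. S. Bubeck, "Convex Optimization: Algorithms and Complexity," *Found. Trends Mach. Learn.*, 8: 231–357 (2015).
8. L. Slot, D. Steurer, and M. Wiedmer, "Hesse's Redemption: Efficient Convex Polynomial Programming," arXiv:2511.03440, 2025.
9. B. Bullins, "Fast Minimization of Structured Convex Quartics," arXiv:1812.10349, 2018.
10. R.-A. Dragomir and Yu. Nesterov, "Convex Quartic Problems: Homogenized Gradient Method and Preconditioning," arXiv:2306.17683, 2023.
11. U. Betke and M. Henk, "Approximating the Volume of Convex Bodies," *Discrete Comput. Geom.*, 10: 15–21 (1993).
12. B. Awerbuch and R. Kleinberg, "Adaptive Routing with End-to-End Feedback: Distributed Learning and Geometric Approaches," *Proc. 36th ACM Symposium on Theory of Computing*, pp 45–53, 2004.
13. J. Bruna, A. Nagel, and S. Wainger, "Convex Hypersurfaces and Fourier Transforms," *Ann. of Math.*, 127: 333–65 (1988).
14. N. Megiddo, "Applying Parallel Computation Algorithms in the Design of Serial Algorithms," *J. ACM*, 30: 852–65 (1983).
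15. A. Belloni and R. M. Freund, "On the Symmetry Function of a Convex Set," *Math. Program.*, 111: 57–93 (2008).
16. B. Grünbaum, "Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes," *Pacific J. Math.*, 10: 1257–61 (1960).
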